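# Accuracy of the random matrix prediction for synchronization in sparse random networks of integrate-and-fire oscillators

Claude

*Autonomous unpublished manuscript*

## A sharp inverse-square law in the in-degree

**Abstract.** Timme, Geisel and Wolf predicted that the relaxation modes of a random network of inhibitory integrate-and-fire oscillators fill a disk uniformly. They asked why this Gaussian prediction works with only about ten inputs per neuron. We determine its error for their ensemble of constant in-degree $k$, in the limit of many neurons at fixed $k$. The correction of order $1/k$ cancels. The fraction of eigenvalues within $\sqrt t$ times the predicted radius is $t+t(1-t)^3/k^2+O(k^{-3})$, uniformly for $0\le t\le1$. For every $k\ge2$ the error vanishes to third order at the edge of the disk, and the predicted synchronization time is exact in the limit. We also prove a matching lower bound. If neurons draw at most $k$ synaptic strengths independently from any common distribution, and choose their sources uniformly at random, the limiting error is at least a constant times $k^{-2}$. In this class, constant in-degree with equal synapses gives the mean eigenvalue radius closest to the prediction.

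**A synchronized network of spiking neurons recovers from a small perturbation through many relaxation modes. Their decay rates can be estimated by replacing the wiring diagram with a matrix of independent Gaussian numbers. This is a drastic step, because the Gaussian matrix connects every pair of neurons, whereas each neuron has only a few inputs. One expects an error inversely proportional to the number of inputs. Here we show that the error is inversely proportional to its square when all neurons receive equally many, equally strong inputs from random sources. We also show that no other distribution of input strengths on such a randomly wired network can improve this order.**

## I. Introduction

The speed at which a network synchronizes is a spectral quantity. For inhibitory integrate-and-fire oscillators with delayed pulses, Timme, Geisel and Wolf [1,2] reduced it to the eigenvalues of one sparse, asymmetric matrix. They compared these eigenvalues with the circular law of Gaussian matrices and deduced a speed limit set by the in-degree $k$. The numerical agreement was excellent, and the conclusion of Ref. [1] leaves its explanation for $k\approx10$ as an open question.

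Much has been learned about sparse asymmetric matrices since then. The cavity method describes their spectra by recursions on trees [3,4], and non-rigorous expansions give corrections of first order in the inverse connectivity [5]. Sah, Sahasrabudhe and Sawhney [6] proved that directed Erdős–Rényi graphs of bounded mean degree have a limiting eigenvalue distribution. Coste and Zhu [7] found its outer radius. For the directed configuration model, Coste [8] and Bordenave and Zhu [9] determined the modulus of the second eigenvalue under conditions on the degrees.

The closest exact result on the distribution inside the disk is due to He and Huang [10]. If both in-degree and out-degree equal $k$, the limit is the oriented Kesten–McKay law. The fraction of eigenvalues within $\sqrt t$ times the outer radius is then

$$t-\frac{t(1-t)}{k-t},\tag{1}$$

whereas the circular law gives $t$. The error is of order $1/k$.

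The constant in-degree ensemble of Ref. [1] is different, because it fixes the in-degree and lets the out-degree fluctuate. We show that this combination removes the error of order $1/k$. We compute the remaining error and prove that its order is optimal among independently wired networks. To our knowledge, the cancellation, the coefficient and the optimality are new.

Section II describes the model, and Section III states the results. Section IV proves that the eigenvalue distribution converges, since Refs. [6,10] treat other ensembles. Section V derives the cancellation and Section VI the lower bound. Section VII returns to the speed of synchronization, and Section VIII summarizes.

## II. Model and measures of accuracy

Each of $N$ oscillators has a phase that grows at unit rate. At phase one, oscillator $j$ is reset and emits a pulse. After a delay $\tau$, this pulse moves the phase of oscillator $i$ to $U^{-1}(U(\phi_i)+\varepsilon_{ij})$, where $U(\phi)=I(1-e^{-\phi T_{\rm IF}})$. The couplings satisfy $\varepsilon_{ij}\le0$ and $\sum_j\varepsilon_{ij}=\varepsilon<0$. By Secs. IV and VI of Ref. [1], one period multiplies a small perturbation of the synchronous state by

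$$A=A_0\mathbb 1+(1-A_0)P,\qquad P_{ij}=\frac{\varepsilon_{ij}}{\varepsilon},\qquad A_0=\frac{Ie^{-\tau T_{\rm IF}}}{Ie^{-\tau T_{\rm IF}}-\varepsilon}.$$

We call an ensemble *independently wired with at most $k$ inputs* if it is generated as follows. Each neuron $i$ draws fractions $\gamma_{i1},\dots,\gamma_{ik}\ge0$ of sum one, from a joint law that depends on neither $i$ nor $N$. It also draws $k$ distinct sources $j(i,1),\dots,j(i,k)$ uniformly among the other neurons, and sets $P_{i,j(i,n)}=\gamma_{in}$. Different neurons are independent, and the fractions are independent of the sources. Zero fractions are allowed, so the in-degree may vary. The *constant in-degree ensemble* is the case $\gamma_{in}=1/k$.

For large $N$, the prediction of Ref. [1] is the uniform distribution on the disk with center $A_0$ and radius

$$r=(1-A_0)\Gamma,\qquad \Gamma^2=\mathbb E\sum_n\gamma_{in}^2\ge\frac1k .$$

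We therefore study the eigenvalues $\zeta_i=(\lambda_i-A_0)/r$ of $B=P/\Gamma$, where the $\lambda_i$ are those of $A$. Schur's inequality gives

$$N^{-1}\sum_i|\zeta_i|^2\le k.\tag{2}$$

Let $F^{(N)}(t)$ be the fraction of indices with $|\zeta_i|^2\le t$. We measure accuracy by

$$d^{(N)}=\sup_{0\le t\le1}|F^{(N)}(t)-t|,\qquad R^{(N)}=\frac3{2N}\sum_i|\zeta_i| .$$

Up to $O(1/N)$, the number $R^{(N)}$ is the average radius estimator $r_{\rm av}$ of Ref. [1] divided by $r$. The circular law corresponds to $d=0$ and $R=1$.

Two questions arise. How large is the error for constant in-degree? Can another choice of synapses make it smaller?

## III. Size of the error

All limits $N\to\infty$ are taken at fixed $k$. Random quantities, including terms $o(1)$, converge in probability.

**Theorem 1.** *In the constant in-degree ensemble with $k\ge2$, the empirical distribution of the $\zeta_i$ converges to a deterministic, rotation invariant law $\mu_k$. The function $F_k(t)=\mu_k\{|\zeta|^2\le t\}$ satisfies $F_k(t)\ge t$ on $[0,1]$. Uniformly on this interval, with an absolute implied constant,*

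$$F_k(t)=t+\frac{t(1-t)^3}{k^2}+O(k^{-3}).\tag{3}$$

*For each fixed $k\ge2$, as $t\uparrow1$,*

$$F_k(t)=t+\frac{(1-t)^3}{(k-1)^2}+O_k\big((1-t)^4\big).\tag{4}$$

Together with (2), this shows that $d^{(N)}$ and $R^{(N)}$ converge to

$$d_k=\frac{27}{256\,k^2}+O(k^{-3}),$$

$$R_k=1-\frac34\int_0^1\frac{F_k(t)-t}{\sqrt t}\,dt=1-\frac{8}{105\,k^2}+O(k^{-3}).$$

Moreover, $d_k>0$ and $R_k<1$ for every $k\ge2$.

To describe heterogeneity between neurons, put $\sigma_i=\Gamma^{-2}\sum_n\gamma_{in}^2$, which has mean one, and $V=\mathbb E\min\{(\sigma_i-1)^2,1\}$.

**Theorem 2.** *There is an absolute constant $c>0$ such that every independently wired ensemble with at most $k$ inputs, $k\ge2$, satisfies*

$$R^{(N)}\le R_k+o(1),\qquad d^{(N)}\ge c\,(k^{-2}+V)-o(1).$$

In the proofs we draw all sources independently and uniformly from $\{1,\dots,N\}$. The probability that no neuron chooses itself or repeats a source tends to $e^{-k(k+1)/2}>0$. Conditioning on this event recovers the original ensemble and preserves convergence in probability.

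## IV. Existence of the limiting distribution

In Secs. IV and V the in-degree is constant. The main obstacle to convergence is the possibility of very small singular values. We show that an approximate null vector must be spread out and cannot have many nearly equal entries. A fresh random row is then unlikely to annihilate it.

The ingredients are unique-neighbor expansion, as in Ref. [6], an entropy inequality of the kind used by Backhausz and Szegedy [11], and the row removal argument of Rudelson and Vershynin [12].

In Subsections A to C, let $M=z\mathbb 1-W$, where $W=kP$ is the integer matrix of connections and $z$ is a fixed transcendental number. Constants may depend on $k$ and $z$. We write $L(m)=\ln(eN/m)$.

### A. Approximate null vectors are spread out

Form a bipartite multigraph by joining row $i$ to column $i$ and to the columns $j(i,1),\dots,j(i,k)$. The first of these edges is called diagonal. A *unique neighbor* of a set on one side is a vertex joined to that set by exactly one edge. For vectors $v_1,\dots,v_N$ in a Hilbert space, let $v_{(m)}$ be the $m$th largest of their norms.

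**Lemma 1.** *There are $p_0,C>0$ such that the following hold with probability tending to one.*

*(i) Every set of $m$ rows or $m$ columns meets at most $CmL(m)$ edges.*

*(ii) Whenever $\max_i\|(Mv)_i\|\le\delta$ or $\max_i\|(M^*v)_i\|\le\delta$,*

$$v_{(m)}\le e^{CL(m)^4}\big(\delta+v_{(\lceil p_0N\rceil)}\big)\qquad(1\le m\le N).$$

*Proof.* Put $p=m/N$ and $L=L(m)$. There are at most $(e/p)^m=e^{mL}$ sets of size $m$.

Rows have degree $k+1$. The number of non-diagonal edges at $m$ given columns is binomial with mean $km$, and exceeds $CmL$ with probability at most $e^{2km-CmL}$. A union bound gives (i).

Choose $m_0\to\infty$, with $m_0\le\ln N$, so slowly that the following holds. For every matrix $W_0$ of order less than $m_0$ with entries in $\{0,\dots,k\}$, the absolute entries of $(z-W_0)^{-1}$ sum to at most $\ln N$. This is possible because $z$ is transcendental.

We claim that, with probability tending to one, every set $T$ of rows or of columns with $m_0\le m=|T|\le p_0N$ has at least $m/(100L)$ unique neighbors.

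If $T$ consists of rows, reveal its $km$ sources successively. Each hits a column in $T$ or an earlier source with probability at most $(k+1)p$. The expected number of sets with at least $5m/4$ such collisions is at most

$$(e/p)^m\,2^{km}\,((k+1)p)^{5m/4}\le e^{-m}$$

for small $p_0$. All other sets have at least $(k+1)m-5m/2\ge m/2$ unique neighbors.

If $T$ consists of columns, the rows are unique neighbors independently. A row with index in $T$ fails to be one with probability at most $kp$. Any other row is one with probability $kp(1-p)^{k-1}$. Apply Markov's inequality to $(p/2)^Z$, where $Z$ counts unique neighbors. The expected number of sets with $Z\le m/(100L)$ is at most

$$e^{m/100}\Big[e\,(k+\tfrac12)\,e^{-k(1-p)^k(1-p/2)}\Big]^m .$$

Since $(k+\frac12)e^{1-k}<0.92$ for $k\ge2$, this is at most $0.96^m$ for small $p_0$. Summing over $m\ge m_0$ proves the claim.

We next show that, for a small constant $c'>0$ and all $m\le p_0N$,

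$$v_{(m)}\le CL^2\big(\delta+v_{(m+l)}\big),\qquad l=\lceil c'm/L^2\rceil.\tag{5}$$

Let $T$ index the $m$ largest norms. If $m<m_0$, then $l=1$. In this case (5) follows by inverting the principal submatrix on $T$, since all degrees are at most $C\ln N$ by (i).

If $m\ge m_0$, let $T'$ index the next $l-1$ norms. By (i), $T'$ meets at most $m/(200L)$ edges when $c'$ is small. So at least $m/(200L)$ unique neighbors of $T$ avoid $T'$. By (i) again, one of them has degree at most $CL$. The equation at this vertex has one term of norm at least $\min(1,|z|)v_{(m)}$. Its other terms have norm at most $\max(1,|z|)v_{(m+l)}$. This gives (5).

Doubling the index takes $O(L^2)$ applications of (5), and $O(L)$ doublings take it beyond $p_0N$. Multiplying the factors gives (ii). ∎

### B. Their entries have no atoms

**Lemma 2.** *There are events of probability tending to one with the following property. Take networks in these events, along any sequence $N\to\infty$, and vectors $v\in\mathbb C^N$. Suppose that the empirical law of $(v_i,v_{j(i,1)},\dots,v_{j(i,k)})$ converges to the law of $(V_0,\dots,V_k)$, where*

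$$zV_0=V_1+\dots+V_k,\qquad \mathbb E\ln(1+|V_n|)<\infty\quad(0\le n\le k).$$

*Then either $V_0=0$ almost surely, or the law $\nu$ of $V_0$ has no atoms.*

*Proof.* Color the neurons. Let $\pi$ be the empirical law of the tuple $(\chi_0,\dots,\chi_k)$ formed by the colors of a neuron and its sources. Let $\pi_0$ and $\pi_{\rm in}$ be the marginals of $\chi_0$ and of $\chi_{\rm in}=(\chi_1,\dots,\chi_k)$. Write $H$ for entropy and $\mathrm{KL}$ for relative entropy.

At most $e^{NH(\pi)}$ arrays of tuples have empirical law $\pi$. The random sources realize each with probability $\exp(N\sum_{n=1}^k\mathbb E_\pi\ln\pi_0(\chi_n))$. With at most $\ln N$ colors there are $e^{o(\sqrt N)}$ possible laws. Hence, with probability tending to one, all such colorings satisfy

$$\mathrm{KL}(\pi_{\rm in}\,\|\,\pi_0^{\otimes k})\le H(\chi_0\mid\chi_{\rm in})+N^{-1/2}.\tag{6}$$

These are the events in the statement.

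Relative entropy is lower semicontinuous. Thus (6), without its last term, holds for $\chi_n=\varphi(V_n)$ whenever $\varphi$ has finite range and is almost surely continuous at each $V_n$. Approximation in measure extends it to all Borel maps of finite range. Merging all but finitely many values extends it to countable ranges, provided the entropies are finite.

Let $\varphi_h(x)$ be the dyadic square of side $h$ containing $x$. The logarithmic moments make its entropies finite. Given the squares of $V_1,\dots,V_k$, the square of $V_0$ has at most $K=K(k,z)$ possible values. So the relative entropy is at most $\ln K$ for all $h$. It follows that the law of $(V_1,\dots,V_k)$ is absolutely continuous with respect to $\nu^{\otimes k}$.

Let $G$ be the countable $\mathbb Q(z)$-vector space spanned by the atoms of $\nu$. Under $\nu^{\otimes k}$, it has probability zero that the sum lies in $G$ while some summand does not. Therefore, almost surely, $V_0\in G$ exactly when $V_1,\dots,V_k\in G$.

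Put $\psi(x)=x$ and $\psi_h(x)=\varphi_h(x)$ on $G$, and give both maps one extra value off $G$. Then $\psi(V_0)$ is a function of the discrete variables $\psi(V_1),\dots,\psi(V_k)$. These can be recovered from their $\psi_h$ values with error probability tending to zero as $h\to0$.

For the coloring $\psi_h$ there are still at most $K$ possible values of $\chi_0$ given $\chi_{\rm in}$. Fano's inequality thus gives $H(\chi_0\mid\chi_{\rm in})\to0$. By (6), the variables $\psi(V_1),\dots,\psi(V_k)$ are independent, each with the law of $\psi(V_0)$.

Consequently the atomic part $\nu_a$ of $\nu$ obeys $\nu_a(x/z)=\nu_a^{*k}(x)$. Taking $\ell^2$ norms,

$$\|\nu_a\|_2=\|\nu_a^{*k}\|_2\le\|\nu_a*\nu_a\|_2\le\|\nu_a\|_1\|\nu_a\|_2 .$$

If $\nu_a\ne0$, it has mass one and equality holds in the last step. All translates of $\nu_a$ by its atoms then coincide. A nonzero summable function cannot be periodic, so there is a single atom $x$. Finally, $zx=kx$ forces $x=0$. ∎

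### C. Small singular values

Let $s_1\le\dots\le s_N$ be the singular values of $M$.

**Lemma 3.** *For every sequence $1\le m=o(N)$, we have $\mathbb P(s_m\le e^{-L(m)^5})\to0$.*

*Proof.* Put $L=L(m)\to\infty$, $\eta=e^{-L^5}$ and $\kappa=e^{-L^{9/2}}$. Let $\mathcal E$ be the event that $s_m\le\eta$ and the events of Lemmas 1 and 2 occur.

Consider a family $v$ with $\|v_i\|\le1$ and $\sum_i\|v_i\|^2\ge m/2$. It has $v_{(\lceil m/4\rceil)}^2\ge m/(4N)$. If Lemma 1(ii) applies to it with $\delta=\eta/\kappa$, then for large $N$

$$v_{(\lceil p_0N\rceil)}\ge\kappa.\tag{7}$$

On $\mathcal E$, the rows $y_i$ of $\eta(MM^*+\eta^2)^{-1/2}$ form such a family, since $\|(M^*y)_i\|\le\eta$. By symmetry among the neurons, the event $\mathcal E'=\mathcal E\cap\{\|y_1\|\ge\kappa\}$ has probability at least $p_0\mathbb P(\mathcal E)$.

Let $M'$ be $M$ with its first row deleted, and let $x_j$ be the rows of $\eta(M'^*M'+\eta^2)^{-1/2}$. They do not depend on the first row of $M$. We have $\|x_j\|\le1$, $\sum_j\|x_j\|^2\ge\sum_i\|y_i\|^2$, and $\|(Mx)_i\|\le\eta$ for $i\ne1$. The Sherman–Morrison formula gives

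$$\|y_1\|^{-2}=1+\eta^{-2}\|(Mx)_1\|^2 .$$

On $\mathcal E'$, therefore, $\|(Mx)_1\|\le\eta/\kappa$, and (7) shows that $\rho:=x_{(\lceil p_0N\rceil)}\ge\kappa$.

Take an independent standard complex Gaussian vector $\xi$, and put $v_j=x_j\cdot\xi/\rho$ and $\delta_N=\eta/\kappa^2\to0$. For each network in $\mathcal E'$, the following three statements hold together with probability at least $1/4$, for a suitable constant $K'$ and large $N$.

1. We have $|(Mv)_1|^2\le\delta_N$ and $N^{-1}\|Mv\|^2\le\delta_N$. Each entry of $Mv$ has variance at most $\delta_N^2$, so this fails with probability at most $2\delta_N$.

2. We have $N^{-1}\sum_j\deg(j)\ln(1+|v_j|)\le K'$, where $\deg(j)$ is the degree of column $j$. By Lemma 1, the indices whose norms $\|x_j\|$ have ranks between $2^{-l-1}N$ and $2^{-l}N$ contribute at most $C2^{-l}(l+1)^5$ to the expectation. So this fails with probability at most $1/8$ for large $K'$.

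3. At least $p_0N/2$ entries satisfy $|v_j|\ge1/2$. Each of the top $\lceil p_0N\rceil$ entries does so with probability at least $e^{-1/4}>3/4$. So this fails with probability at most $1/2$.

Along any sequence of such networks and vectors, the empirical laws in Lemma 2 are tight. Every limit satisfies the hypotheses of that lemma, and $V_0$ is not almost surely zero. Hence $V_0$ has no atoms.

Let $Q(v)$ be the largest fraction of entries of $v$ in a disk of radius $\delta_N^{1/2}$. By compactness, $Q(v)\le\epsilon_N$ for all these networks and vectors, with a deterministic $\epsilon_N\to0$.

On the other hand, $v$ is independent of the sources of neuron 1. Conditioning on everything except $j(1,1)$ gives

$$\mathbb P\big(Q(v)\le\epsilon_N,\ |(Mv)_1|^2\le\delta_N\big)\le\epsilon_N .$$

Thus $\mathbb P(\mathcal E')\le4\epsilon_N$, which proves the lemma. ∎

Let $\mathcal N(u)$ count the singular values that are at most $u$. Replacing one row changes it by at most one, so its variance is at most $N$ by the Efron–Stein inequality.

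Lemma 3 implies that, for some $p_1>0$ and all large $N$, the probability in that lemma is below $1/2$ for every $m\le p_1N$. Comparing mean and median gives $\mathbb E\,\mathcal N(e^{-L(m)^5})\le2m$ for $N^{3/4}\le m\le p_1N$. For all large $x$, therefore,

$$\mathbb E\,\mathcal N(e^{-x})\le C\big(Ne^{-x^{1/5}}+N^{3/4}\big).$$

Lemma 3 with $m=1$ gives $s_1>e^{-L(1)^5}$ with probability tending to one. On that event,

$$\frac1N\sum_i\ln^+\frac{e^{-x_0}}{s_i}=\frac1N\int_{x_0}^{L(1)^5}\mathcal N(e^{-x})\,dx .$$

The expectation of the right side tends to zero as $N\to\infty$ and then $x_0\to\infty$. Since $N^{-1}\sum_i s_i^2$ is bounded, the logarithm is uniformly integrable, in probability, for the singular value distributions of $M$.

### D. Equations on the limiting tree

We return to $B=W/\sqrt k$, take any $z\ne0$, and put $t=|z|^2$. The Hermitian matrix with off-diagonal blocks $z-B$ and $(z-B)^*$ is a weighted adjacency matrix of our bipartite graph.

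This graph converges locally to a tree. Besides its diagonal edge, a row vertex has $k$ edges and a column vertex has a Poisson number of mean $k$. The row degrees are bounded, so the tree operator is essentially self-adjoint (Ref. [13], Lemma 3.2). The resolvent entries at $i\eta$, $\eta>0$, therefore converge in law to those of the tree. This is the standard argument of Ref. [14]; see Ref. [7] for the Erdős–Rényi version of the formulas below.

Cut a non-diagonal edge, and consider the resulting branch. Write its resolvent at the root as $iX$ if the root is a column and as $iY$ if it is a row. Let $X_n$ and $Y_n$ be independent copies of these variables, let $D$ be an independent Poisson variable of mean $k$, and put

$$a=\eta+\frac1k\sum_{n=1}^kX_n,\qquad a'=\eta+\frac1k\sum_{n=1}^{k-1}X_n,\qquad b=\eta+\frac1k\sum_{n=1}^DY_n.\tag{8}$$

Schur's complement formula shows that we may realize $X$ and $Y$ as

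$$X=\frac a{t+ab},\qquad Y=\frac b{t+a'b}.\tag{9}$$

It also gives the resolvent block on the row and column of a typical neuron,

$$\begin{pmatrix}-ia&z\\ \bar z&-ib\end{pmatrix}^{-1}=\frac1{t+ab}\begin{pmatrix}ib&z\\ \bar z&ia\end{pmatrix}.\tag{10}$$

On a fixed tree, $X$ and $Y$ are integrals of $\eta/(s^2+\eta^2)$ against spectral measures. Hence they lie in $(0,1/\eta]$ and are continuous in $\eta$. Also, $X/\eta$ increases as $\eta$ decreases.

Resolvent convergence and the variance bound for counting functions show that the singular value distribution of $z-B$ converges to a deterministic law $\nu_t$.

We now use Girko's Hermitization lemma (Ref. [15], Lemma 4.3). It assumes, for almost every $z$, convergence of the singular value distribution and uniform integrability of the logarithm, both in probability. It concludes that the eigenvalue distribution converges in probability to a law $\mu_k$ with

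$$\int\ln|z-\zeta|\,d\mu_k(\zeta)=\int\ln s\,d\nu_t(s)$$

for almost every $z$. Both assumptions have been verified. The potential depends only on $|z|$, so $\mu_k$ is rotation invariant.

Define

$$\Phi_\eta(t)=\int\ln(\eta^2+s^2)\,d\nu_t(s),\qquad \Phi(t)=\int\ln\max(t,|\zeta|^2)\,d\mu_k(\zeta).$$

The function $\Phi_\eta$ is the limit of $N^{-1}\mathbb E\ln\det(\eta^2+(z-B)^*(z-B))$. It is radial and subharmonic in $z$, hence convex in $\ln t$. It decreases to $\Phi$ as $\eta\downarrow0$.

Differentiating the determinant and using (10) gives $t\Phi_\eta'(t)=\mathbb E[t/(t+ab)]$. Derivatives of convex functions converge wherever the limit is differentiable. At every continuity point of $F_k$, therefore,

$$F_k(t)=\lim_{\eta\downarrow0}\mathbb E\frac t{t+ab}.\tag{11}$$

By right continuity, it suffices to prove the estimates of Theorem 1 at such points.

## V. Cancellation of the first order correction

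### A. An exact formula for the error

Fix $0<t<1$. A hat denotes division by the mean, as in $\hat a=a/\mathbb Ea$. Put

$$\alpha=\hat a-1,\qquad \alpha'=\hat a'-1,\qquad \beta=\hat b-1,$$

$$w=\frac{\mathbb Ea\,\mathbb Eb}{t+\mathbb Ea\,\mathbb Eb},\qquad g(u)=\frac{wu}{1-w+wu},\qquad \omega=\frac{ab}{t+ab}=g(\hat a\hat b).$$

Equation (9) reads $tX=a(1-\omega)$, while (8) gives $\mathbb EX=\mathbb Ea-\eta$. Hence

$$\mathbb E[\hat a\omega]=1-t+t\eta/\mathbb Ea.\tag{12}$$

We claim that $\eta/\mathbb Ea$ and $\eta/\mathbb Eb$ tend to zero with $\eta$; compare Proposition 8 of Ref. [7]. A square matrix and its adjoint have the same singular values, so (10) gives $\mathbb E[b/(t+ab)]=\mathbb EX$.

Suppose that the monotone quantity $\mathbb Ea/\eta$ stayed bounded. Then $a$ and $b/(t+ab)$ would tend to zero in probability, and so would their product $\omega$. Moreover, $\hat a\le a/\eta$ would be dominated by an integrable monotone limit. Thus $\mathbb E[\hat a\omega]\to0$, contradicting (12). The claim for $b$ follows from $\mathbb Eb\ge t\,\mathbb EX$.

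Equations (11) and (12) now give $F_k(t)-t=\lim_{\eta\downarrow0}\mathbb E[\alpha\omega]$. A direct calculation yields

$$\omega-g(\hat b)=\alpha\,g(\hat b)(1-\omega).\tag{13}$$

Since $\alpha$ is centered and independent of $b$, we obtain

$$F_k(t)-t=\lim_{\eta\downarrow0}\mathbb E\big[\alpha^2\,g(\hat b)\,(1-\omega)\big].\tag{14}$$

In particular $F_k(t)\ge t$, and $\mu_k$ is supported in the unit disk.

Why should this be of order $k^{-2}$? The fluctuating out-degree gives $\hat b$, and through (9) also $\hat X$, a variance of order $1/k$. But the error (14) is controlled by the variance of $\hat a$, which averages exactly $k$ copies of $\hat X$. This supplies a second factor $1/k$.

To make the argument precise, put $\theta_a=1-\eta/\mathbb Ea$ and $\theta_b=1-\eta/\mathbb Eb$. From (8),

$$\mathbb E\alpha^2=\frac{\theta_a^2}k\operatorname{Var}\hat X,\qquad \mathbb E\beta^2=\frac{\theta_b^2}k\mathbb E\hat Y^2,\qquad \mathbb E\beta^3=\frac{\theta_b^3}{k^2}\mathbb E\hat Y^3.\tag{15}$$

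Expanding even moments of order $p\le12$ likewise gives

$$\|\alpha\|_p+\|\alpha'\|_p\le Ck^{-1/2}\|\hat X-1\|_p,\qquad \|\beta\|_p\le Ck^{-1/2}\|\hat Y\|_p.\tag{16}$$

### B. Large in-degree

All constants in this subsection are absolute. To prove (3), we may assume that $k$ is large. We may also assume $t\ge k^{-3}$, because smaller $t$ then follow from the monotonicity of $F_k$.

We first show that, for all $0<\eta\le2$,

$$\operatorname{Var}\hat X\le1,\qquad \operatorname{Var}\hat Y\le1.\tag{17}$$

At $\eta=2$ we have $X,Y\le1/2$ and $\mathbb EX^{-1},\mathbb EY^{-1}\le3$. Thus $\hat X,\hat Y\le3/2$, and (17) holds. By continuity in $\eta$, it suffices to show that (17) forces both variances to be at most $1/2$.

Assume (17). Chernoff's bound, with $e^{-x}\le1-x+x^2/2$, shows that $\hat b<1/2$ and $\hat a'<1/2$ each have probability at most $e^{-(k-1)/16}$. Since $X\le\min(1/b,a/t)$ and $a$ is independent of $b$,

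$$\mathbb Ea\le\eta+\frac2{\mathbb Eb}+k^3e^{-(k-1)/16}\,\mathbb Ea .$$

Using $\eta\,\mathbb Eb\le\eta^2+1$, we get $\mathbb Ea\,\mathbb Eb\le14$. Therefore $1-w\ge1/(15k^3)$.

The variable $X$ is a constant multiple of $f=\hat a/(1-w+w\hat a\hat b)$, and

$$f-1=\frac{(1-\omega)\alpha-w\beta}{1+w\beta}.\tag{18}$$

The denominator is always at least $1-w$, and it is at least $1/2$ unless $\hat b<1/2$. This exceptional event is independent of $\alpha$, and $|\beta|\le1$ on it. Hence, for even $p\le12$,

$$\|(1+w\beta)^{-1}\|_p\le3,\qquad \|f-1\|_p\le3\|\alpha\|_p+2\|\beta\|_p+k^{-1}.\tag{19}$$

The same bounds hold for $Y$, with $(a,b)$ replaced by $(b,a')$, because $\mathbb Ea'\le\mathbb Ea$.

For $p=2$, Eqs. (16), (17) and (19) give $\mathbb Ef=1+O(k^{-1/2})$ and show that both variances are $O(1/k)$. This proves (17).

For $p=12$, the same equations show that the finite number $\Delta=\|\hat X-1\|_{12}+\|\hat Y-1\|_{12}$ obeys $\Delta\le Ck^{-1/2}(1+\Delta)$. Thus

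$$\Delta=O(k^{-1/2}),\qquad \|\beta\|_{12}=O(k^{-1/2}),\qquad \|\alpha\|_{12}=O(k^{-1}).$$

Now take $\eta$ so small that $\theta_a,\theta_b\ge1-1/k$. We have $|\omega-w|\le|\hat a\hat b-1|$. Expanding (18), with (19) and Hölder's inequality, gives

$$f=1-w\beta+(1-w)\alpha+w^2\beta^2+O_{L^2}(k^{-3/2}).$$

By (15), $\mathbb E\beta^2=k^{-1}+O(k^{-2})$ and $\mathbb E\beta^3=O(k^{-2})$. Also $\mathbb E[\alpha\beta]=0$. It follows that $\mathbb Ef=1+O(k^{-1})$ and $\operatorname{Var}f=w^2/k+O(k^{-2})$. Using (15) again,

$$\mathbb E\alpha^2=\frac{w^2}{k^2}+O(k^{-3}).$$

The variable $g(\hat b)=w+w(1-w)\beta/(1+w\beta)$ has mean $w+O(k^{-1})$ and variance $O(k^{-1})$. By (13), $|\omega-g(\hat b)|\le|\alpha|$. The expectation in (14) is therefore

$$\mathbb E\alpha^2\;\mathbb E\big[g(\hat b)(1-g(\hat b))\big]+O(k^{-3})=\frac{w^3(1-w)}{k^2}+O(k^{-3}).$$

Finally, (12) gives $w=1-t+O(k^{-1})$. This proves (3).

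### C. The edge of the disk at any in-degree

Fix $k\ge2$ and let $q=1-t$ be small. Constants may now depend on $k$. Take $\eta$ so small that $\theta_a,\theta_b\ge1-q^2$. Equation (9) becomes

$$\hat X=\frac{\hat a(1-\omega)}{t\theta_a},\qquad \hat Y=\frac{\hat b(1-\omega')}{t\theta_b},\qquad 0\le\omega'=\frac{a'b}{t+a'b}\le\omega.\tag{20}$$

For integers $2\le p\le12$, expansion of (8) bounds $\mathbb E\hat a^p$ by $k^{1-p}\mathbb E\hat X^p$ plus a polynomial in lower moments. The same holds for $\hat b$ and $\hat Y$. For small $q$, both $k^{1-p}(t\theta_a)^{-p}$ and $k^{1-p}(t\theta_b)^{-p}$ are at most $3/4$. By (20) and induction on $p$, all these moments are bounded uniformly in $q$.

The Paley–Zygmund inequality then gives $\hat a,\hat b\ge1/2$ with probability bounded below. Since $g(u)\ge w\min(u,1)$, Eq. (12) implies $w=O(q)$. Expanding (20),

$$\hat X-1=\alpha+\hat a\,(q-w\hat a\hat b)+O_{L^4}(q^2),\qquad \hat Y=\hat b+O_{L^2}(q).\tag{21}$$

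Because $\|\alpha\|_2\le k^{-1/2}\|\hat X-1\|_2$, this yields $\|\alpha\|_2=O(q)$. The bound

$$\mathbb E\alpha^4\le k^{-3}\,\mathbb E(\hat X-1)^4+3(\mathbb E\alpha^2)^2$$

then yields $\|\alpha\|_4=O(q)$. Equation (12) now sharpens to $w=q+O(q^2)$, and (21) to

$$\hat X-1=\alpha-q\beta+O_{L^2}(q^2).$$

Substitution into (15) gives

$$k\,\mathbb E\beta^2=1+\mathbb E\beta^2+O(q),\qquad k\,\mathbb E\alpha^2=\mathbb E\alpha^2+q^2\,\mathbb E\beta^2+O(q^3).$$

Hence $\mathbb E\alpha^2=q^2/(k-1)^2+O(q^3)$. Since $g(\hat b)(1-\omega)=q\hat b+O_{L^2}(q^2)$, the expectation in (14) equals $q^3/(k-1)^2+O(q^4)$. This proves (4) and completes the proof of Theorem 1. ∎

## VI. A limit to the accuracy

Can other synapses do better? Consider any independently wired ensemble with at most $k$ inputs. We will not need its eigenvalue distribution to converge.

Put $\Phi^{(N)}(t)=N^{-1}\sum_i\ln\max(t,|\zeta_i|^2)$. By Jensen's formula, this is the average of $N^{-1}\ln|\det(z-B)|^2$ over the circle $|z|^2=t$. For $0<t<1$, integration by parts gives

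$$t-1-\Phi^{(N)}(t)\le\int_t^1\frac{F^{(N)}(s)-s}{s}\,ds\le d^{(N)}\ln\frac1t.\tag{22}$$

Thus upper bounds on determinants give lower bounds on the error.

### A. Equal synapses are optimal

Fix $z$ with $|z|^2=t>0$, and fix $\eta>0$. We replace the fractions of one neuron at a time by $1/k$ and follow the expectation of

$$\Lambda=\ln\det\big(\eta^2+(z-B)^*(z-B)\big).$$

Write $S_n=\gamma_{in}^2/\Gamma^2\le k$ and $j_n=j(i,n)$. Row $i$ of $z-B$ is $u_i=ze_i-\sum_n\sqrt{S_n}\,e_{j_n}$. With $G=(\eta^2+\sum_{l\ne i}u_l^*u_l)^{-1}$, we have

$$\Lambda=-\ln\det G+\ln(1+u_iGu_i^*).$$

Condition on the other rows. Since $\|G\|\le\eta^{-2}$, we have $\mathbb E|G_{lj}|\le\eta^{-2}N^{-1/2}$ for fixed $l$ and uniform $j$. The cross terms in $u_iGu_i^*$ are therefore negligible, and

$$\mathbb E\ln(1+u_iGu_i^*)=\mathbb E\ln\Big(1+tG_{ii}+\sum_nS_nG_{j_nj_n}\Big)+O(N^{-1/2}).$$

The sources are exchangeable, so we may permute the $S_n$ at random. Then $\mathbb ES_n=1/k$ for every $n$. Conditionally on the sources, Jensen's inequality shows that replacing each $S_n$ by $1/k$ cannot decrease the main term.

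After all $N$ replacements, we find that $\mathbb E\Lambda/N$ is at most its value for constant in-degree, up to $O(N^{-1/2})$.

Changing one row changes $\Lambda$ by a bounded amount. Hence the circle average of $\Lambda/N$ has variance $O(1/N)$, and $\Phi^{(N)}(t)\le\Phi_\eta(t)+o(1)$. Letting $\eta\downarrow0$ gives the comparison

$$\Phi^{(N)}(t)\le\Phi(t)+o(1)\qquad\text{for every }t>0.\tag{23}$$

Equivalently, for each $\rho>0$, the empirical mean of $\ln^+(|\zeta|/\rho)$ is at most its mean under $\mu_k$, up to $o(1)$. By (2), this empirical mean is bounded by $\frac12\ln(1+k/\rho^2)$, which is integrable in $\rho$. Since

$$|\zeta|=\int_0^\infty\ln^+(|\zeta|/\rho)\,d\rho,$$

dominated convergence gives $R^{(N)}\le R_k+o(1)$.

At $t=1/2$, Theorem 1 gives

$$t-1-\Phi(t)=\int_t^1\frac{F_k(s)-s}{s}\,ds\ge\frac c{k^2}.$$

Here we use (3) for large $k$. For the finitely many remaining $k$ we use (4) and $F_k(s)\ge s$. Equations (22) and (23) now show that $d^{(N)}\ge c/k^2-o(1)$.

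### B. The cost of heterogeneity

Let $J$ be the all-ones matrix, and put $\tilde B=B-J/(N\Gamma)$. This replaces the trivial eigenvalue $1/\Gamma$ by zero and leaves the others unchanged.

Given the fractions $\gamma$, the rows of $\tilde B$ are independent and centered. Row $i$ has covariance $\sigma_i(\mathbb 1/N-J/N^2)$. Consequently, distinct principal minors are orthogonal, and for every index set $T$

$$\mathbb E\big[(\det\tilde B_{TT})^2\mid\gamma\big]\le\frac{|T|!}{N^{|T|}}\prod_{i\in T}\sigma_i.\tag{24}$$

Expanding the characteristic polynomial in these minors gives

$$\mathbb E\big[|\det(z-\tilde B)|^2\mid\gamma\big]\le N\int_0^\infty e^{-Nu}\prod_i(t+u\sigma_i)\,du .$$

Use $\ln(1+x)\le x-\frac14\min(x^2,1)$ and the law of large numbers. The logarithm of the integrand, divided by $N$, is at most

$$\ln(t+u)-u-\frac V4\Big(\frac u{t+u}\Big)^2+o(1),$$

uniformly in $u$.

Take $t=1/2$. The first two terms have their unique maximum $-1/2$ at $u=1/2$. Treating $u\le1/4$ and $u>1/4$ separately, and using $V\le1$, bounds the whole expression by $-1/2-cV+o(1)$. The integrand decays exponentially for large $u$, so the integral obeys the same exponential bound.

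Apply Markov's inequality to the circle average of $|\det(z-\tilde B)|^2$, and use concavity of the logarithm. This gives $\Phi^{(N)}(1/2)\le-1/2-cV+o(1)$. By (22), $d^{(N)}\ge cV-o(1)$. Combined with Subsection A, this proves Theorem 2. ∎

For example, let each neuron have $k$ or $k-\lfloor\sqrt k\rfloor$ equally strong inputs, with probability $1/2$ each. Then $V$ is of order $1/k$. Fluctuations of the in-degree on the Poisson scale thus suffice to destroy the cancellation.

## VII. Consequence for the speed of synchronization

The synchronization time is $\tau_{\rm syn}=-1/\ln\lambda_{\rm m}$, where $\lambda_{\rm m}$ is the largest modulus of a nontrivial eigenvalue of $A$. Reference [1] did not claim its prediction in the limit $N\to\infty$ at fixed $k$. It does hold there.

**Corollary.** *In the constant in-degree ensemble, for every $k\ge2$ and $0<A_0<1$,*

$$\lambda_{\rm m}\longrightarrow A_0+\frac{1-A_0}{\sqrt k}.$$

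*Proof.* By (4) and rotation invariance, the point $\zeta=1$ lies in the support of $\mu_k$. This gives the lower bound.

For the upper bound we use the characteristic polynomial method of Refs. [16,17]. By (24) with $\sigma_i=1$, each coefficient of $\det(\mathbb 1-u\tilde B)$ has second moment at most one. These polynomials are therefore tight as analytic functions on $|u|<1$.

We have $\operatorname{tr}\tilde B^l=k^{-l/2}(\operatorname{tr}W^l-k^l)$. By the usual factorial moment count, the numbers of directed cycles of fixed lengths $n$ converge jointly to independent Poisson variables $Z_n$ of means $k^n/n$. Subgraphs of bounded size with more edges than vertices are absent with probability tending to one. Thus the traces converge jointly to

$$T_l=k^{-l/2}\Big(\sum_{n\mid l}nZ_n-k^l\Big),\qquad \mathbb E|T_l|\le\sqrt l+2 .$$

The polynomials consequently converge in law to $\exp(-\sum_lT_lu^l/l)$, which almost surely has no zero in the open unit disk. By Hurwitz's theorem, the spectral radius of $\tilde B$ is at most $1+o(1)$. ∎

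Letting $|\varepsilon|\to\infty$ after $N\to\infty$ gives $\tau_{\rm syn}\to2/\ln k$. This is the speed limit of Refs. [1,2], now valid down to two inputs per neuron.

## VIII. Conclusion

For large random networks of integrate-and-fire oscillators with constant in-degree and equal synapses, the Gaussian prediction has an error of exact order $k^{-2}$. Formula (14) gives the reason: fluctuations of the out-degree produce an error only after being averaged once more over the inputs of a neuron. At the edge of the disk the error is cubic in the distance for every $k\ge2$. Among independently wired networks, no distribution of synaptic strengths improves the order of the error or brings the mean radius closer to the prediction.

At $k=8$, the value shown in the eigenvalue plots of Ref. [1], the leading term of $d_k$ is $0.0016$ and that of $1-R_k$ is $0.0012$. For the regular network (1), the maximal error is about $0.033$. The first two numbers are leading terms only, since we have not made the remainder constant in (3) explicit.

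The lower bound relies on neurons choosing their sources independently and uniformly. Whether a designed out-degree distribution can also remove the term of order $k^{-2}$ remains open.
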